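# Joint Mixing and Beamforming Design for Over-the-Air Decentralized Learning: A 3/4 Antenna Threshold for Balanced Arrays in Dense Regular Rayleigh Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air decentralized federated learning (DFL) averages neighboring models in one full-duplex transmission. Zhai, Yuan and Wang proposed choosing the symmetric, nonnegative, doubly stochastic mixing matrix jointly with the beamformers. We determine how many antennas this freedom saves in sufficiently dense regular networks, under independent nonreciprocal Rayleigh fading with global channel knowledge. Consider a connected $d$-regular network of $M$ devices, each with $N_T$ transmit and $N_R$ receive antennas. A prescribed mixing matrix can be realized exactly only if $N_T+N_R\ge d$. We prove that an exact joint design almost surely does not exist if $N_T+N_R<3d/4$. One exists with high probability if $N_T+N_R\ge(3/4+\epsilon)d$, provided that $d\gg\sqrt M\log M$ and neither array is more than twice as large as the other. Its mixing matrix approaches the uniform one in spectral norm. When $d$ is proportional to $M$, the lower bound extends to approximate designs with near-perfect mixing. If unit receive beamformers are fixed in advance and $d\gg\log^3M$, the threshold is instead $N_T=7d/8$, attained by linear programming. The $3/4$ result is an existence theorem and does not give an efficient algorithm.

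## I. Introduction

In DFL, devices train a common model by alternating local gradient steps with weighted averaging over their neighbors. Over-the-air computation makes the averaging cheap, because the channel adds simultaneous transmissions. Without a server, however, each transmission reaches many receivers, and one beamformer must produce the correct weight at all of them.

Several approaches to this difficulty have been studied. The schemes in [2], [3] separate the aggregations by scheduling. The noncoherent scheme in [5] realizes the mixing weights in expectation. Lin, Gong and Huang [4] realize uniform weights exactly in one transmission, using $M-1$ transmit antennas on the complete graph. Dong, Sun and Jafar [6] determine the degrees of freedom for computing a prescribed sum with two transmitters and two receivers. Zhai, Yuan and Wang [1] make the mixing matrix itself a channel-dependent design variable. They optimize it alternately with the beamformers and observe a trade-off between antennas and sparsity in simulations.

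These works leave open how much the joint design of [1] can gain. A count of equations, as in interference alignment [7], [8], suggests an answer. The two complex gains on a link must equal the same real weight, which gives four real equations. Freeing the weight leaves three, so one might hope to save a quarter of the antennas.

This count ignores two obstacles. The equations are real, so having enough unknowns does not guarantee a solution. Moreover, all $Md/2$ weights must be nonnegative, while almost no spare dimensions remain. We show that nonnegativity does cost antennas when only one side is optimized, but has no asymptotic cost with two balanced adaptive arrays. For connected $d$-regular networks with independent Rayleigh fading, our contributions are as follows.

- We prove that exact joint design requires $N_T+N_R\ge3d/4$. If $d$ is proportional to $M$ and $N_T+N_R\le(3/4-\epsilon)d$, then with high probability the misalignment and the mixing parameter of [1] cannot both be small, at any signal-to-noise ratio (SNR).
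- We prove that $N_T+N_R\ge(3/4+\epsilon)d$ suffices with high probability if $1/2\le N_T/N_R\le2$ and $d\gg\sqrt M\log M$. The mixing matrix is asymptotically uniform in spectral norm, and the leading term of the noise bound does not depend on $\epsilon$.
- For fixed unit receive beamformers and $d\gg\log^3M$, we prove that the threshold is $N_T=7d/8$. In the setting of [4], adapting the weights thus saves one eighth of the antennas needed for exact aggregation.

The closest mathematical work known to us is Subag's second-moment analysis of real polynomial systems on a sphere [10], which has no sign constraints. We borrow planting from random constraint satisfaction [11], and the amplification of a small success probability by concentration from Frieze [12]. The one-sided result adapts Wendel's sign-symmetry argument [9].

Section II describes the model. Section III establishes the $3/4$ threshold, Section IV treats fixed receivers, and Section V concludes. The longer proofs are in the appendices.

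*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Complex spaces are treated as real Euclidean spaces with inner product $\operatorname{Re}x^{\rm H}y$, and $J^*$ is the adjoint of a real-linear map $J$. We fix $\epsilon\in(0,1/10)$. The positive constants $c,C$ depend only on $\epsilon$ and may change between occurrences.

## II. Learning and Communication Models

### A. Decentralized Federated Learning

The $M\ge2$ devices form a connected graph with link set $\mathcal E$. It has $m=|\mathcal E|$ links, average degree $\bar d=2m/M$ and maximum degree $\Delta$. Each link $e=\{i,j\}$ gives two arcs, $(i,j)$ and $(j,i)$.

Device $i$ holds a model $x_i\in\mathbb R^D$. In each round it estimates $\sum_jw_{ij}x_j$ and takes a stochastic gradient step. Let $\mathbf E\in\mathbb R^{D\times M}$ collect the estimation errors. The convergence bound in [1, Proposition 1] depends on the system design through the second moments of $\mathbf E$ and the mixing parameter
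$$\delta(W)=\|W-\mathbf 1\mathbf 1^{\rm T}/M\|^2 .$$

We write $L(w)$ for the Laplacian with link weights $w$, and $L$ for the unweighted Laplacian. The uniform mixing matrix is $W_0=I-L/\Delta$.

### B. MIMO Full-Duplex Communication Channel

As in [1], device $j$ centers and normalizes its model and packs it into $D/2$ complex symbols. It sends them with a beamformer $u_j\in\mathbb C^{N_T}$ satisfying $\|u_j\|^2\le P_0/2$. Device $i$ hears all its neighbors at once, in noise of variance $\sigma_n^2$ per antenna. It applies $f_i\in\mathbb C^{N_R}$, then adds the means and its own term $w_{ii}x_i$.

We take the model variances to be one, since other values only rescale the $u_j$. With channel matrices $H_{ij}\in\mathbb C^{N_R\times N_T}$, the gains and the misalignment are
$$a_{ij}(f,u)=f_i^{\rm H}H_{ij}u_j,\qquad \operatorname{mis}(W,f,u)=\sum_{\text{arcs }(i,j)}|a_{ij}(f,u)-w_{ij}|^2 .$$
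Under the uncorrelated-model hypothesis of [1, Proposition 2],
$$\mathbb E\|\mathbf E\|_F^2=D\operatorname{mis}(W,f,u)+\frac{D\sigma_n^2}{2}\sum_i\|f_i\|^2. \tag{1}$$
If the misalignment is zero, then $\mathbf E$ is pure receiver noise and (1) holds without that hypothesis.

## III. Feasibility Analysis

### A. Assumptions

**Assumption 1** (Mixing matrix). $W$ is real, symmetric and nonnegative, $W\mathbf 1=\mathbf 1$, and $\delta(W)<1$. Its off-diagonal entries vanish outside $\mathcal E$.

**Assumption 2** (Rayleigh fading). All entries of the $2m$ matrices $H_{ij}$ are independent $\mathcal{CN}(0,1)$ variables, known to the designer.

**Assumption 3** (Balanced arrays). $1/2\le N_T/N_R\le2$.

Assumption 1 is the constraint used in [1], whose simulations have i.i.d. Rayleigh fading and $N_T=N_R$. Assumptions 1 and 2 hold throughout. Assumption 3 is needed only where stated.

A *design* is a triple $(W,f,u)$ that satisfies Assumption 1 and the power constraint. It may depend on all the channels. It is *aligned* if its misalignment is zero.

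### B. Lower Bounds on the Number of Antennas

**Proposition 1.** *If $N_T+N_R<\bar d$, a matrix $W$ chosen independently of the channels almost surely belongs to no aligned design. If $N_T+N_R<3\bar d/4$, almost surely no aligned design exists.*

*Proof.* Since $\delta(W)<1$, every device has a link of positive weight. Hence all beamformers in an aligned design are nonzero. For such beamformers, each equation $a_{ij}=w_{ij}$ is a nontrivial complex affine equation in its own matrix $H_{ij}$.

The solutions $(H,f,u,w)$ with $w\in\mathbb R^{\mathcal E}$ therefore form a manifold. Its real dimension is that of the channel space plus $2M(N_T+N_R)+m-4m$. If this excess is negative, its projection onto the channel space has measure zero. For prescribed $W$, the term $+m$ is absent. ∎

Zero forcing aligns any prescribed $W$ with $N_T=\Delta$ and $N_R=1$. On a $d$-regular graph, the least total number of antennas for a prescribed matrix is thus $d$ or $d+1$.

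A dimension count does not exclude approximate solutions, including those with very unequal beamformer norms. The next result covers them.

**Proposition 2.** *Suppose that $M\ge C$, $\bar d\ge\epsilon M$ and $N_T+N_R\le(3/4-\epsilon)\bar d$. With probability at least $1-2e^{-M^2}$, every design satisfies*
$$\delta(W)+\operatorname{mis}(W,f,u)\ge c .$$

*Proof.* See Appendix A. ∎

### C. Achievability of the Lower Bound

We need two lemmas. For $y\in\mathbb C^{2m}$ and $e=\{i,j\}$, put $y_e^+=\operatorname{Re}(y_{ij}+y_{ji})$. For $F\subseteq\mathcal E$, let $\Delta_F$ be its maximum degree, and let $\Pi_F$ be the orthogonal projection onto
$$\mathcal Y_F=\{y:\ y_e^+=0\text{ for all }e\notin F\}.$$
Thus $\Pi_Fa=0$ means that $a$ is real, symmetric and zero on $F$. The first lemma concerns the linearized equations.

**Lemma 1.** *Let $\xi_{ij}\in\mathbb C^{n_R}$ and $\zeta_{ij}\in\mathbb C^{n_T}$ be independent standard complex Gaussian vectors, with $n_R=0$ allowed. Define*
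$$J(\phi,\psi)_{ij}=\phi_i^{\rm H}\xi_{ij}+\zeta_{ij}^{\rm H}\psi_j .$$
*Fix $F$. Suppose that $\Delta\ge C\log^3M$ and $(3\Delta+\Delta_F+\epsilon\Delta)/4\le n_T+n_R\le2\Delta$. With probability at least $1-e^{-c\Delta}$, we have $\|J\|\le C\sqrt\Delta$ and*
$$\|J^*y\|\ge c\sqrt\Delta\,\|y\|\qquad\text{for all }y\in\mathcal Y_F .$$

*Proof.* See Appendix B. ∎

Next we define a *planted channel* $H^\circ$, which has a solution by construction. Independently draw uniform unit vectors $f_i,u_j$, weights $w_e=|g_e|/2$ with $g_e\sim\mathcal N(0,1)$, and Rayleigh matrices $G_{ij}$. Set
$$H^\circ_{ij}=G_{ij}+(w_e-f_i^{\rm H}G_{ij}u_j)f_iu_j^{\rm H},\qquad e=\{i,j\}. \tag{2}$$
The second lemma compares this channel with the true one.

**Lemma 2.** *Let $\nu_T,\nu_R\ge1/4$ have sum $3/4$, and suppose that*
$$(\nu_T+\epsilon/4)\Delta+1\le N_T\le\Delta,\qquad(\nu_R+\epsilon/4)\Delta+1\le N_R\le\Delta. \tag{3}$$
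*Then every open set $\mathcal O$ of channels satisfies*
$$\mathbb P(H\in\mathcal O)\ge e^{-CM/\Delta}\,\mathbb P(H^\circ\in\mathcal O)^2 .$$

*Proof.* See Appendix C. ∎

We can now state the main result.

**Proposition 3.** *Suppose that Assumption 3 holds, $N_T+N_R\ge(3/4+\epsilon)\Delta$, and $\eta:=\sqrt M\log M/\Delta\le c$. With probability at least $1-1/M$, there is an aligned design with positive weight on every link such that*
$$\|W-W_0\|\le C\eta,\qquad \mathbb E\|\mathbf E\|_F^2\le(1+C\eta)\frac{2\pi DM\sigma_n^2}{P_0\Delta^2}.$$

*Proof.* See Appendix D. ∎

Propositions 1 and 3 match whenever $\Delta/\bar d\to1$ and $\eta\to0$. Combining Propositions 2 and 3 gives a threshold for the metrics of [1].

**Proposition 4.** *Let $M\to\infty$ along graphs with $\bar d=\Theta(M)$, $\Delta/\bar d\to1$ and $\delta(W_0)\to0$. Fix the SNR, let $N_T=N_R=N$, and suppose that $2N/\bar d\to\nu$. With the error given by (1), define*
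$$V=\inf_{W,f,u}\Big(\delta(W)+\tfrac1D\mathbb E\|\mathbf E\|_F^2\Big).$$
*If $\nu>3/4$, then $V\to0$ in probability. If $\nu<3/4$, then with probability tending to one, $V$ exceeds a positive constant independent of the SNR.*

*Proof.* For $\nu>3/4$, Proposition 3 gives $V\le2\delta(W_0)+O(\log^2M/M)$ with probability at least $1-1/M$. For $\nu<3/4$, apply Proposition 2 and (1). ∎

*Remark 1.* The hypotheses hold for complete graphs and, with high probability, for random graphs of fixed positive link density, as simulated in [1]. On these graphs the threshold is $N=3\bar d/8$, whereas a prescribed matrix needs $N\ge\bar d/2$. No better optimizer for the framework of [1] can lower the constant $3/8$.

## IV. System Optimization for Given Receive Beamformers

With the $f_i$ fixed, the alignment equations are linear in $u$. Counting equations would suggest the threshold $N_T=3d/4$. Here, however, nonnegativity raises it.

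**Proposition 5.** *Fix unit vectors $f_i$ independently of the channels. Let $p$ be the probability that they belong to an aligned design.*

1. *If $N_T\le(7/8-\epsilon)\bar d$, then $p\le e^{-32\epsilon^2m}$.*
2. *If $N_T\ge(7/8+\epsilon)\Delta$ and $\Delta\ge C\log^3M$, then $p\ge1-e^{-c\Delta}$. With this probability, a linear program finds an aligned design.*

*Proof.* Let $\mathcal V=\{u:\Pi_\emptyset a(f,u)=0\}$. On this real vector space, each $w_e(u)=a_{ij}=a_{ji}$ is a real linear form. A point with all $w_e>0$ gives an aligned design: scale it down and choose the diagonal of $W$ to complete the row sums. Finding such a point is a linear program.

The map $(H,u)\mapsto\Pi_Fa$ is a submersion wherever all $u_j\ne0$. By parametric transversality, the following therefore holds almost surely for every $F$:

> If $u\mapsto\Pi_Fa(f,u)$ has a zero with all $u_j\neq0$, then it maps onto $\mathcal Y_F$.

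Given an aligned design, apply this to its set $F$ of zero-weight links. We obtain a direction in $\mathcal V$ that increases all those weights. Hence $p$ is the probability that some point of $\mathcal V$ has all $w_e>0$.

Let $R$ be the number of strict sign patterns taken by $(w_e)$ on $\mathcal V$. Taking $F=\emptyset$ shows that $R>0$ implies $\dim\mathcal V=2MN_T-3m$. Negating both channels of a link preserves their distribution and $\mathcal V$, and negates that link's form. Thus $p=2^{-m}\mathbb ER$.

Order the forms. A *broken circuit* is a minimal dependent set with its first element removed. By the theorems of Whitney and Zaslavsky [17], $R$ is the number of subsets of $\mathcal E$ that contain no broken circuit. So $p$ is the probability that an independent uniform subset $S\subseteq\mathcal E$ contains none.

Such a subset is linearly independent. In case 1, this requires
$$|S|\le2MN_T-3m\le(1/2-4\epsilon)m,$$
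and Hoeffding's inequality gives the claim.

In case 2, discard antennas so that $N_T\le2\Delta$. With probability $1-e^{-c\Delta}$, every set $S\cup\{e\}$ has maximum degree at most $(1/2+\epsilon)\Delta$. Apply Lemma 1 to these $m$ sets, with $n_R=0$ and $\zeta_{ij}=H_{ij}^{\rm H}f_i$. With probability $1-e^{-c\Delta}$, every map $\Pi_{S\cup\{e\}}a$ is onto. Then every $S\cup\{e\}$ is linearly independent on $\mathcal V$, so $S$ contains no broken circuit. ∎

*Remark 2.* For exact alignment, two adaptive arrays of about $3d/8$ antennas each do what a single adaptive array needs $7d/8$ antennas to do. Unlike Proposition 3, Proposition 5 guarantees only $\delta(W)<1$.

## V. Conclusions

For large, sufficiently dense regular Rayleigh networks, choosing the mixing matrix jointly with the beamformers saves asymptotically one quarter of the antennas needed for exact aggregation, and no more. Balanced arrays attain this saving with an asymptotically uniform mixing matrix. With fixed receivers, the saving is one eighth.

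The results are asymptotic, and the constants are not useful at the network sizes simulated in [1]. We leave open an efficient algorithm at the $3/4$ threshold, as well as the two-sided thresholds for sparser graphs, very unequal arrays and reciprocal channels.

## Appendix A: Proof of Proposition 2

Write $n=N_T+N_R$, $|f|_\infty=\max_i\|f_i\|$ and $k=\lfloor\epsilon^2M/6\rfloor$.

*1) A uniform upper bound.* With probability at least $1-e^{-M^2}$,
$$\|a(f,u)\|\le8M|f|_\infty|u|_\infty\qquad\text{for all }f,u. \tag{4}$$
To see this, take $1/4$-nets of the two unit balls, with at most $9^{2Mn}\le e^{4M^2}$ pairs. For each pair, $\mathbb Ee^{\|a\|^2/2}\le2^{M^2}$, so $\mathbb P(\|a\|>4M)\le e^{-7M^2}$. By bilinearity, the supremum over the balls is at most twice the maximum over the nets.

*2) A lower bound for unit beamformers.* Let $U$ omit at most $2k$ devices, and let $m_U$ be the number of links inside $U$. Then
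$$3m_U\ge3m-6kM\ge2Mn+\epsilon^2M^2 .$$
For unit beamformers and $r\in(0,\infty)^M$, define
$$Q^2=\sum_{\{i,j\}\in\mathcal E,\ i,j\in U}\operatorname{dist}^2\big((a_{ij},a_{ji}),\ \mathbb R\cdot(r_j,r_i)\big).$$
We show that $Q>\kappa M$ for all these choices simultaneously, where $\kappa>0$ depends only on $\epsilon$.

First discretize $r$. Let $K$ be the least multiple of $\kappa$ with $e^{-K}\le\kappa$. Round each $\log r_i$ to the nearest multiple of $\kappa$, sort the values, and shorten to $K$ every consecutive gap that exceeds $K$. Up to a common factor, at most $M!(1+K/\kappa)^M$ vectors result. Rounding turns each line by at most $\kappa$. Shortening affects only lines that lie within angle $\kappa$ of the same coordinate axis both before and after. Each line therefore turns by at most $2\kappa$.

Next replace the beamformers by points of $\kappa$-nets of the spheres. There are at most $(3/\kappa)^{2Mn}$ choices. By (4), the two discretizations change $Q$ by at most $32\kappa M$.

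At a fixed net point, $Q$ is the norm of $3m_U$ independent $\mathcal N(0,1/2)$ variables. Bounding their density by its maximum gives
$$\mathbb P(Q\le33\kappa M)\le(77\kappa/\epsilon)^{3m_U}.$$
The union bound over $U$ and the net points is at most
$$2^MM!\,(1+K/\kappa)^M(231/\epsilon)^{2M^2}(77\kappa/\epsilon)^{\epsilon^2M^2}.$$
This is at most $e^{-M^2}$ for small $\kappa$ and large $M$.

*3) Arbitrary beamformers.* On the preceding events, suppose that a design has $\delta(W)+\operatorname{mis}\le c_0$. Let $A$ have entries $a_{ij}$ on arcs and zero elsewhere. Since $w_{ii}\le\sqrt{c_0}+1/M$,
$$\|A-\mathbf 1\mathbf 1^{\rm T}/M\|\le3\sqrt{c_0}+1/M\le k/(2M)$$
for small $c_0$ and large $M$.

Let $S$ index the $k$ smallest $\|f_i\|$, with largest value $\alpha$. Let $T$ index the $k$ smallest $\|u_j\|$, with largest value $\beta$. Applying (4) to the beamformers restricted to $S$ and $T$ gives
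$$\frac{k^2}{2M}\le|\mathbf 1_S^{\rm T}A\mathbf 1_T|\le8kM\alpha\beta .$$

Take $U$ to be the complement of $S\cup T$. On $U$, normalize the beamformers and put $r_i=\|f_i\|/\|u_i\|$; elsewhere choose them arbitrarily. The point
$$\Big(\frac{w_{ij}}{\|f_i\|\|u_j\|},\ \frac{w_{ij}}{\|f_j\|\|u_i\|}\Big)$$
lies on $\mathbb R\cdot(r_j,r_i)$. Hence
$$\operatorname{mis}\ge(\alpha\beta Q)^2\ge\Big(\frac{\kappa k}{16M}\Big)^2 .$$
This is a contradiction when $c_0$ is small enough. ∎

## Appendix B: Proof of Lemma 1

The map $J$ is a sum of two block-diagonal maps. Their $2M$ Gaussian blocks have at most $2\Delta$ rows and columns each. The standard Gaussian norm bound gives $\|J\|\le C\sqrt\Delta$ with the required probability.

For the lower bound we use [15, Theorem 2.1]. Let $Z=A_0+\sum_kg_kA_k$ be self-adjoint of order $q$, with independent standard real Gaussians $g_k$. Let $Z_{\rm free}=A_0\otimes1+\sum_kA_k\otimes s_k$ for a free semicircular family $(s_k)$. Put $\sigma^2=\|\sum_{k\ge1}A_k^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. With probability at least $1-e^{-t^2}$, every eigenvalue of $Z$ lies within
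$$C\big(\sqrt{v\sigma}\,\log^{3/4}q+vt\big) \tag{5}$$
of the spectrum of $Z_{\rm free}$.

Write $X=\Pi_FJ=\sum_kg_kX_k$ as a real matrix mapping into $\mathcal Y_F$, and put $n=n_T+n_R$. The blocks of $J^*y$ are $\sum_j\bar y_{ij}\xi_{ij}$ and $\sum_iy_{ij}\zeta_{ij}$. Therefore $\mathbb EXX^{\rm T}=nI$.

For fixed $(\phi,\psi)$, the entries of $J(\phi,\psi)$ are independent circular Gaussians with variances $\|\phi_i\|^2+\|\psi_j\|^2$. On a link outside $F$, the projection removes exactly one quarter of their total variance. Therefore
$$\mathbb EX^{\rm T}X\preceq n'I,\qquad n'=(3\Delta+\Delta_F)/4 .$$
By hypothesis, $b:=\sqrt n-\sqrt{n'}\ge c\sqrt\Delta$.

Realize $s_k=\ell_k+\ell_k^*$ on full Fock space, where $\ell_k^*\ell_{k'}$ is the identity for $k=k'$ and zero otherwise. Then $X_{\rm free}^*=T_1+T_2$, with
$$T_1=\sum_kX_k^{\rm T}\otimes\ell_k,\qquad T_2=\sum_kX_k^{\rm T}\otimes\ell_k^* .$$
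We have $T_1^*T_1=nI$ and $T_2T_2^*\preceq n'I$. It follows that $X_{\rm free}X_{\rm free}^*\succeq b^2I$.

Now take
$$Z=\begin{pmatrix}bI&X\\X^{\rm T}&-bI\end{pmatrix}.$$
For $-b<z<\sqrt2\,b$, the Schur complement of $Z_{\rm free}-z$ is $(b^2-z^2+X_{\rm free}X_{\rm free}^*)/(b+z)$, which is invertible. The free spectrum thus avoids $(-b,\sqrt2\,b)$.

Here $\sigma^2=n$ and $q\le CM^2$. Also $v\le\sqrt2$, because $\|X\|_F\le\|J\|_F=\|g\|$. With $t=c\sqrt\Delta$ and $\Delta\ge C\log^3M$, the distance (5) is at most $b/5$.

The number $\sqrt{b^2+\lambda_{\min}(XX^{\rm T})}$ is a positive eigenvalue of $Z$. It is therefore at least $(\sqrt2-1/5)b$, which gives $\lambda_{\min}(XX^{\rm T})\ge b^2/4$. ∎

## Appendix C: Proof of Lemma 2

*1) The second moment.* For $0<\gamma<1$, let $H^\gamma=\gamma H^\circ+\sqrt{1-\gamma^2}\,H'$, where $H'$ is an independent Rayleigh channel. Let $\mathcal L_\gamma$ be its density relative to the Rayleigh law. We prove that
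$$\mathbb E\mathcal L_\gamma(H)^2\le e^{CM/\Delta} \tag{6}$$
uniformly in $\gamma$. The lemma then follows from the Cauchy–Schwarz inequality and from $\mathbb P(H^\circ\in\mathcal O)\le\liminf_{\gamma\uparrow1}\mathbb P(H^\gamma\in\mathcal O)$.

For $|z|<1$, the density of $\mathcal{CN}(zx,1-|z|^2)$ relative to $\mathcal{CN}(0,1)$ is
$$K_z(x,y)=\frac1{1-|z|^2}\exp\Big(|y|^2-\frac{|y-zx|^2}{1-|z|^2}\Big).$$
Thus $\mathcal L_\gamma=\mathbb E_{f,u,w}\prod_{(i,j)}K_\gamma(w_{ij},a_{ij}(f,u))$.

Take an independent copy $(f',u',w')$, and put $\rho_i=f_i'^{\rm H}f_i$ and $\tau_j=u_j^{\rm H}u_j'$. The two gains on arc $(i,j)$ have correlation $\rho_i\tau_j$. The kernels compose by multiplying their parameters, and $K_\gamma$ is symmetric. Integrating out $H$ therefore gives
$$\mathbb E\mathcal L_\gamma^2=\mathbb E\prod_{(i,j)}K_{\gamma^2\rho_i\tau_j}(w_{ij},w'_{ij})\le\mathbb E\exp\sum_{(i,j)}h(\gamma^2\rho_i\tau_j). \tag{7}$$
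Here $e^{2h(z)}=\mathbb EK_z(w_e,w_e')^2$, and we applied Cauchy–Schwarz to the two arcs of each link.

With $x=\operatorname{Re}z$, the Gaussian quadrant integral gives
$$e^{2h(z)}=\frac{2}{\pi(1-|z|^2)^2}\int_0^\infty\!\!\int_0^\infty e^{-\frac{s^2+t^2-2xst}{2(1-|z|^2)}}\,ds\,dt=\frac{1+\frac2\pi\arcsin x}{(1-|z|^2)\sqrt{1-x^2}}. \tag{8}$$

*2) Two bounds on $h$.* Since $\frac2\pi\arcsin x\le|z|$ and $|x|\le|z|$,
$$h(z)\le-\tfrac12\log(1-|z|)-\tfrac14\log(1-|z|^2).$$
Suppose that $|z|\le|\rho\tau|$, and put $p=-\log(1-|\rho|^2)$ and $q=-\log(1-|\tau|^2)$. Using $(1-|\rho\tau|)^2\ge(1-|\rho|^2)(1-|\tau|^2)$, we obtain
$$h(z)\le\tfrac14(p+q)+\tfrac14\min(p,q)\le\nu_Rp+\nu_Tq. \tag{9}$$
This is the step at which positivity, which contributes the arcsine in (8), is absorbed without extra antennas.

Also, for any fixed $t_0$, Taylor's theorem applied to (8) gives
$$h(z)\le\tfrac1\pi\operatorname{Re}z+C(t_0)|z|^2\qquad\text{when }|z|^2\le1-e^{-t_0}. \tag{10}$$

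*3) Reduction to a complete bipartite graph.* We use Finner's inequality [13] in the manner of [14]. It states that if nonnegative functions $Y_j$ depend on independent variables, each of which enters at most $\Delta$ of them, then $\mathbb E\prod_jY_j\le\prod_j(\mathbb EY_j^\Delta)^{1/\Delta}$.

The right side of (7) equals $\mathbb E\prod_jY_j$ for $Y_j=\mathbb E_\tau\exp\sum_{i\sim j}h(\gamma^2\rho_i\tau)$. If device $j$ has degree $d_j$, then
$$\mathbb EY_j^\Delta=\mathbb Ee^\Phi,\qquad\Phi=\sum_{i=1}^{d_j}\sum_{l=1}^\Delta h(\gamma^2\rho_i\tau_l),$$
with independent copies $\rho_i,\tau_l$. It remains to show that $\mathbb Ee^\Phi\le C$.

The corresponding variables $p_i$ and $q_l$ are exponential, with rates $N_R-1$ and $N_T-1$. Let $P$ and $Q$ be their sums. By (9), $\Phi\le\Delta(\nu_RP+\nu_TQ)$. Hence (3) gives
$$\mathbb E[e^\Phi;\,P+Q>t_0]\le e^{-\epsilon\Delta t_0/8}\,\mathbb Ee^{\Delta(\nu_R+\epsilon/8)P+\Delta(\nu_T+\epsilon/8)Q}\le e^{-\epsilon\Delta t_0/8}(8/\epsilon)^{2\Delta}.$$
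The last expression equals one for $t_0=(16/\epsilon)\log(8/\epsilon)$.

On $\{P+Q\le t_0\}$, (10) applies and $\sum_{i,l}|\rho_i\tau_l|^2\le t_0^2$. Therefore
$$\Phi\le\frac1{2\pi}\Big|\sum_i\rho_i\Big|^2+\frac1{2\pi}\Big|\sum_l\tau_l\Big|^2+C .$$
Each $\rho_i$ is circularly symmetric, and
$$\mathbb E|\rho_i|^{2k}=\frac{k!}{N_R(N_R+1)\cdots(N_R+k-1)}\le\frac{k!}{N_R^k}.$$
Expanding powers shows that the even absolute moments of $\sum_i\rho_i$ are at most those of $\mathcal{CN}(0,\Delta/N_R)$. Since $\Delta/N_R\le4$,
$$\mathbb Ee^{|\sum_i\rho_i|^2/(2\pi)}\le(1-2/\pi)^{-1}.$$
The same holds for the independent sum of the $\tau_l$. This proves (6). ∎

## Appendix D: Proof of Proposition 3

We show that a typical channel is close to a planted channel whose solution is stable, and then correct that solution. The constant in $\eta\le c$ is chosen last. Since $\Delta<M$, making it small also makes $M$ and $\Delta/\log^3M$ large.

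Put $\nu_T=\frac34N_T/(N_T+N_R)$ and $\nu_R=\frac34-\nu_T$. By Assumption 3, both lie in $[1/4,1/2]$. Keep only $\lceil(\nu_T+\epsilon/3)\Delta\rceil$ transmit and $\lceil(\nu_R+\epsilon/3)\Delta\rceil$ receive antennas. Then (3) holds.

*1) Stability of the planted solution.* In (2), for $\phi_i\perp f_i$ and $\psi_j\perp u_j$ in the complex sense, define
$$J(\phi,\psi)_{ij}=\phi_i^{\rm H}H_{ij}^\circ u_j+f_i^{\rm H}H_{ij}^\circ\psi_j .$$
In unitary bases starting with $f_i$ and $u_j$, this uses the first column and first row of $G_{ij}$ without their common entry. Conditionally on $(f,u,w)$, it is therefore the map of Lemma 1, with $n_T+n_R\ge(3/4+\epsilon/2)\Delta$.

Let $\mu=\mathbb Ew_e=(2\pi)^{-1/2}$. We claim that with probability at least $1/2$,
$$\max_{(i,j)}\|H^\circ_{ij}\|\le C\sqrt\Delta,\qquad\|L(w)-\mu L\|\le C\sqrt{\Delta\log M}, \tag{11}$$
and, for $b=c\sqrt\Delta$ and $\Gamma=C\sqrt{\log M}$,
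$$\|J^*y\|+\Gamma\sum_ew_e|y_e^+|\ge b\|y\|\qquad\text{for all }y\in\mathbb C^{2m}. \tag{12}$$

The first bound in (11) follows from $\|H^\circ_{ij}\|\le2\|G_{ij}\|+w_e$. For the second, Gaussian concentration gives $\mathbb Ee^{t(w_e-\mu)}\le e^{t^2/8}$, and the single-link Laplacians satisfy $\sum_eL_e^2=2L\preceq4\Delta I$. The matrix Laplace transform bound [18] then yields
$$\mathbb P(\|L(w)-\mu L\|>x)\le2Me^{-x^2/(2\Delta)}.$$

To prove (12), let $F_0=\{e:w_e\le\epsilon/8\}$. Each link belongs to it independently with probability at most $\epsilon/4$. Hence $\Delta_{F_0}\le\epsilon\Delta/2$ except with probability $Me^{-c\Delta}$.

Put $k=\lfloor c_1\Delta/\log M\rfloor$. There are at most $M^{2k}\le e^{2c_1\Delta}$ sets $F=F_0\cup F_1$ with $|F_1|\le k$. For a small constant $c_1$, all have $\Delta_F\le\epsilon\Delta$, and the conclusion of Lemma 1 holds for all of them with probability $1-e^{-c\Delta}$.

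Given $y$, let $F_1$ consist of the $k$ links outside $F_0$ with largest $|y_e^+|$, or all of them if there are fewer. Then
$$\|y-\Pi_Fy\|\le\frac1{\sqrt k}\sum_{e\notin F_0}|y_e^+|\le\frac8{\epsilon\sqrt k}\sum_ew_e|y_e^+| .$$
Lemma 1 gives $\|J^*y\|\ge c\sqrt\Delta\|y\|-C\sqrt\Delta\|y-\Pi_Fy\|$. These two inequalities prove (12).

*2) Transfer to the true channel.* Let $\mathcal A$ be the set of channels $H^\circ$ that admit unit beamformers and positive weights satisfying $f_i^{\rm H}H^\circ_{ij}u_j=w_e$, (11) and (12). Measure distance in the Frobenius norm over all arcs. Applying Lemma 2 to the open unit neighborhood of $\mathcal A$ gives
$$\mathbb P(\operatorname{dist}(H,\mathcal A)<1)\ge\tfrac14e^{-CM/\Delta}.$$
This distance is 1-Lipschitz, so it deviates from its median by more than $t$ with probability at most $2e^{-t^2}$. Its median is therefore at most $C\sqrt{M/\Delta}$. With probability at least $1-1/M$, we can thus write
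$$H=H^\circ+B,\qquad H^\circ\in\mathcal A,\qquad\|B\|_F\le r:=C\sqrt{(M/\Delta)\log M}.$$
Note that $\Gamma r/b\le C\eta$.

*3) Exact correction.* We use the iteration behind Graves' theorem [16]. Let $(f,u,w)$ be the solution for $H^\circ$. For $x=(\phi,\psi,\theta)$ with $\theta\in\mathbb R^{\mathcal E}$, define
$$|x|=\max\{\|(\phi,\psi)\|,\ \|\theta\|_\infty/\Gamma\},\qquad(\Lambda x)_{ij}=J(\phi,\psi)_{ij}-\theta_ew_e,$$
$$\Psi(x)_{ij}=(f_i+\phi_i)^{\rm H}H_{ij}(u_j+\psi_j)-(1+\theta_e)w_e .$$
The left side of (12) is the support function of the image of the unit ball under $\Lambda$. Hence every $y$ has a preimage $x$ with $|x|\le\|y\|/b$.

We have $\|\Psi(0)\|\le r$ and
$$(\Psi(x)-\Psi(0)-\Lambda x)_{ij}=\phi_i^{\rm H}B_{ij}u_j+f_i^{\rm H}B_{ij}\psi_j+\phi_i^{\rm H}H_{ij}\psi_j .$$
As vectors indexed by arcs, the first two terms have norms at most $r\|\phi\|$ and $r\|\psi\|$. By (11), the bilinear term has norm at most $(C\sqrt\Delta+r)\|\phi\|\|\psi\|$. On the ball $|x|\le2r/b$, the map $\Psi-\Lambda$ is therefore Lipschitz with constant
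$$2r+\frac{4r}{b}(C\sqrt\Delta+r)\le b/2,$$
provided that $\eta$ is small.

Start from $x_0=0$ and set $x_{t+1}=x_t+z_t$, where $\Lambda z_t=-\Psi(x_t)$ and $|z_t|\le\|\Psi(x_t)\|/b$. By induction, $\|\Psi(x_t)\|\le2^{-t}r$ and the iterates stay in the ball. They converge to an exact zero of $\Psi$ at which all $\|\phi_i\|$, $\|\psi_j\|$ and $|\theta_e|$ are at most $C\eta$.

*4) Normalization.* The corrected weights $\tilde w_e=(1+\theta_e)w_e$ are positive. From (11) and $\|L(\tilde w)-L(w)\|\le\|\theta\|_\infty\|L(w)\|$, we get
$$\|L(\tilde w)-\mu L\|\le C_1\eta\mu\Delta$$
for a constant $C_1$. Put $s=(1+2C_1\eta)\mu\Delta$ and $W=I-L(\tilde w)/s$.

This matrix is symmetric and has unit row sums. It is positive on the diagonal and on every link, so $\delta(W)<1$ by connectivity. It also satisfies $\|W-W_0\|\le C\eta$.

Finally, scale all corrected transmit beamformers by one factor so that their largest squared norm is $P_0/2$. Divide the corrected receive beamformers by $s$ times that factor. The resulting design is aligned, and its receive beamformers satisfy
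$$\|f_i\|^2\le(1+C\eta)\frac{4\pi}{P_0\Delta^2}.$$
Substituting into (1) completes the proof. ∎
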